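# Existence of best linear unbiased predictors in regression models with continuous observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of a process or field $y(t)=f^\top(t)\theta+\epsilon(t)$ with stationary errors, observed on a continuum together with $q\ge0$ derivatives. Dette, Pepelyshev and Zhigljavsky represented the best linear unbiased predictor by a signed measure, assuming that certain integral equations can be solved in measures. We determine when this is possible. On an interval, under a mild regularity condition, their assumption holds for all smooth trends and all prediction points if and only if the covariance of the highest observed derivative is not differentiable at the origin. The same condition is necessary for their conclusion. On a ball of dimension $d\ge3$ the representation breaks down for every isotropic kernel with a spectral density, and likewise for $d=2$ if the kernel is smooth away from the origin. For the Matérn kernel of smoothness $\nu$ it is valid exactly when $d=1$ and $\nu\le q+1/2$.

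## 1 Introduction

Kriging is the standard method of prediction in spatial statistics and in the analysis of computer experiments (Stein, 1999). It starts from the model
$$y(t)=f^\top(t)\theta+\epsilon(t),\qquad t\in\mathbb R^d, \tag{1.1}$$
in which the trend $f:\mathbb R^d\to\mathbb R^m$ is given, $\theta$ is unknown, and the centred error $\epsilon$ has covariance kernel $K$. With finitely many data, the best linear unbiased predictor (BLUP) of $y(t_0)$ is a weighted sum. If $y$ is recorded on a whole region $\mathcal T$, one minimizes the mean squared error (MSE) over unbiased predictors $\int_{\mathcal T}y\,dQ$, where $Q$ is a finite signed measure. A minimizer is called a *BLUP measure*.

The main theorem of Dette et al. (2019b, Theorem 2.1) rests on the following hypothesis.

**Assumption A.** *(1) The best linear unbiased estimator (BLUE) of $\theta$ has the form $\int_{\mathcal T}y\,dG$ for a signed vector measure $G$, the BLUE measure. (2) Some signed measure $\zeta_{t_0}$ solves*
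$$\int_{\mathcal T}K(t,s)\,\zeta_{t_0}(ds)=K(t,t_0),\qquad t\in\mathcal T. \tag{1.2}$$

The theorem says that a BLUP measure is then given by
$$Q_*=\zeta_{t_0}+c^\top G,\qquad c=f(t_0)-\int_{\mathcal T}f\,d\zeta_{t_0}. \tag{1.3}$$
Their Theorem 3.1 is the analogue with derivatives. They verify the assumption by solving the equations in closed form, for Markovian kernels, integrated Brownian motion, the Matérn $3/2$ kernel and some product kernels. Their Section 2.2 also states that it suffices for $f$ and $K(\cdot,t_0)$ to lie in the reproducing kernel Hilbert space. However, the theory of Parzen (1961) gives only a mean-square limit of integrals, and Theorem 3.3 below shows that this limit need not be an integral.

Earlier existence results concern special trends or special kernels. The constant trend with a convex covariance was studied by Hájek (1956). Gatheral et al. (2012) obtained a positive solution of the corresponding equation by discretization. For non-constant right-hand sides, Lehalle and Neuman (2019) gave a uniqueness result and an optimality condition, and solved the exponential case. If the kernel has a corner of finite slope, the classical approach is to differentiate the equation twice; see Greenwood (1965) for distributional solutions. Explicit predictors are known for fractional Brownian motion and related processes (Nuzman and Poor, 2000; Inoue and Anh, 2007). Further solvable cases are collected in Näther (1985) and Dette et al. (2019a).

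On the negative side, Pronzato and Zhigljavsky (2020) point out that the BLUE measure may not exist for a differentiable kernel. Boundary distributions are known to occur for rational spectral densities (Ramm, 1990). One instance is the exponential kernel with constant trend on a three-dimensional ball (Barceló and Carbery, 2018; Leinster and Meckes, 2017).

In this paper we replace Assumption A, for stationary errors on an interval, by a necessary and sufficient condition that can be read off the kernel. It covers general trends, any number of derivatives, and cusps of infinite slope, where differentiation does not give an equation of the second kind. The main step is a total variation bound, proved with a random walk built from the kernel. We then show that the representation (1.3) fails for isotropic fields in dimension $d\ge2$, however rough they are. To our knowledge, these results were previously available only in special cases such as those above.

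Section 2 treats observation of the process alone. Section 3 allows derivatives and contains the general statements. The proofs are in Section 4.

## 2 Prediction from values of the process

Throughout, $\mathcal T$ is the closure of a non-empty bounded open set. The components of $f$ are linearly independent on $\mathcal T$. We allow $m=0$, in which case a BLUP measure is the same as a solution of (1.2). The kernel is stationary and has a spectral density:
$$K(t,s)=K(t-s),\qquad K(t)=\int e^{i\xi^\top t}S(\xi)\,d\xi,\qquad K(0)>0 .$$

### 2.1 Prediction on an interval

Let $\mathcal T=[A,B]$ and $L=B-A$. Denote by $\mathcal X_q$ the space of $g\in C^q[A,B]$ for which $g^{(q)}$ is an indefinite integral of a function of bounded variation. It contains $C^{q+2}[A,B]$. We give $\mathcal X_0$ the norm $\|g\|_\infty+\|g'\|_\infty+\operatorname{TV}(g')$, where $\operatorname{TV}$ is the total variation.

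The following regularity condition is imposed on an even continuous function $k$. In this section $k=K$.

**Assumption B.** *One can write $k=k_0+k_1$, where $k_0$ is even, continuous, bounded, and convex and non-increasing on $[0,\infty)$, and $k_1\in C^1(\mathbb R)$ has a locally absolutely continuous derivative.*

Either summand may vanish. Under Assumption B the slope $k'(0+)=k_0'(0+)\in[-\infty,0]$ exists. It is zero if and only if $k_0$ is constant, that is, if and only if $k\in C^1(\mathbb R)$.

**Theorem 2.1.** *Let $K$ satisfy Assumption B.*

1. *If $K'(0+)\ne0$, then Assumption A holds for every $f$ with components in $\mathcal X_0$ and every $t_0\notin\mathcal T$. The BLUP measure exists and equals (1.3).*
2. *If $K'(0+)=0$, then already for $f=1$ every interval $(B,B+\delta)$ contains uncountably many points with no BLUP measure.*

This follows from the case $q=0$ of Theorems 3.1 and 3.2. The existence part is based on the next estimate. Its constant does not involve the slope of the kernel at the origin.

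**Proposition 2.1.** *Let $k_0$ be as in Assumption B and not constant. For every $g\in\mathcal X_0$ there is a signed measure $\eta$ on $[A,B]$ of total mass zero such that $k_0*\eta-g$ is constant on $[A,B]$ and*
$$|\eta|([A,B])\le\frac{L^2\,\big(2\|g'\|_\infty+\operatorname{TV}(g')\big)}{\int_0^L\big(k_0(x)-k_0(L)\big)\,dx}. \tag{2.1}$$

### 2.2 Validity of Assumption B

**Proposition 2.2.** *A continuous covariance function $k$ satisfies Assumption B in each of the following cases:*

*(a) $k$ is convex on $(0,\infty)$;*

*(b) $k'$ is locally absolutely continuous on $(0,\infty)$, and the negative part of $k''$ is integrable near $0$.*

If $k''\le0$ near $0$, then $k'$ is monotone there, and it is bounded because $k\le k(0)$. So (b) covers every covariance in $C^2(0,\infty)$ whose second derivative keeps one sign near the origin.

**Example 2.1.** For $0<\alpha\le2$ and $\gamma>0$, the kernels
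$$e^{-|t|^\alpha},\qquad e^{-|t|^\alpha}\cos\omega t,\qquad (1+|t|^\alpha)^{-\gamma}$$
satisfy (b). For each of them, the BLUP measure exists for all $C^2$ trends and all $t_0$ if and only if $\alpha\le1$. By (a), it exists for the triangular and spherical kernels on intervals of any length.

### 2.3 General trends on a product set

On product sets, Dette et al. (2019b) treat a single regression function of product form. This restriction can be removed.

**Corollary 2.1.** *Let $\mathcal T=\prod_{j=1}^d[A_j,B_j]$ and $K(t)=\prod_jK_j(t_j)$, where each $K_j$ has a spectral density and satisfies Assumption B. Then Assumption A holds for all $f\in C^\infty(\mathbb R^d)$ and all $t_0\notin\mathcal T$ if and only if $K_j'(0+)\neq0$ for every $j$.*

## 3 Prediction from values and derivatives

Let $q\ge0$, $f\in C^q(\mathbb R^d)$ and $K\in C^{2q}(\mathbb R^d)$, so that $\int|\xi|^{2q}S(\xi)\,d\xi<\infty$. All mean-square derivatives of $y$ of order at most $q$ are observed on $\mathcal T$. Let $\mathcal M_q$ be the space of functionals
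$$\langle Q,\varphi\rangle=\sum_{|\alpha|\le q}\int_{\mathcal T}\partial^\alpha\varphi\,dQ_\alpha$$
with finite signed measures $Q_\alpha$. Families $(Q_\alpha)$ that define the same functional are identified. Since $\mathcal T$ is the closure of its interior, $\langle Q,\varphi\rangle$ depends only on the restriction of $\varphi$ to $\mathcal T$.

Put $K_t=K(\cdot-t)$ and $(K*Q)(t)=\langle Q,K_t\rangle$. The covariance of $\langle Q,y\rangle$ and $\langle R,y\rangle$ is $(Q,R)_K=\langle Q,K*R\rangle$. For every non-zero compactly supported distribution $Q$ of order at most $q$,
$$\|Q\|_K^2=\int|\hat Q(\xi)|^2S(\xi)\,d\xi>0, \tag{3.1}$$
because the entire function $\hat Q$ vanishes only on a null subset of $\mathbb R^d$.

The predictor $\langle Q,y\rangle$ of $y(t_0)$ is unbiased if $\langle Q,f\rangle=f(t_0)$, and its MSE is then $\|\delta_{t_0}-Q\|_K^2$. From now on, BLUP measures, BLUE measures and Assumption A refer to the class $\mathcal M_q$.

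### 3.1 Observations on an interval

**Theorem 3.1.** *Let $\mathcal T=[A,B]$, and let the covariance $k=(-1)^qK^{(2q)}$ of $\epsilon^{(q)}$ satisfy Assumption B. The following statements are equivalent.*

*(i) $k'(0+)\ne0$.*

*(ii) For every $g\in\mathcal X_q$ there is a unique $\zeta_g\in\mathcal M_q$ with $K*\zeta_g=g$ on $\mathcal T$.*

*(iii) Assumption A holds for every $f$ with components in $\mathcal X_q$ and every $t_0\notin\mathcal T$.*

*(iv) The BLUP measure exists for every such $f$ and $t_0$.*

*(v) For $f=1$, the BLUP measure exists at all points of some interval $(B,B+\delta)$.*

*(vi) The BLUE measure exists for $f(t)=(1,t)^\top$.*

*Suppose that they hold. Let $f$ and $t_0$ be as in (iii), let $0\le p\le q$, and put*
$$g=\partial_{t_0}^pK_{t_0},\qquad C=\langle\zeta_f,f^\top\rangle,\qquad c=f^{(p)}(t_0)-\langle\zeta_g,f\rangle .$$
*Then $C$ is non-singular, and the unique BLUP measure for $y^{(p)}(t_0)$ and its error are*
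$$Q_*=\zeta_g+c^\top C^{-1}\zeta_f,\qquad \mathrm{MSE}=(-1)^pK^{(2p)}(0)-\langle\zeta_g,g\rangle+c^\top C^{-1}c. \tag{3.2}$$

### 3.2 Smooth kernels and isotropic kernels

The negative results do not need Assumption B.

**Theorem 3.2.** *Suppose that one of the following holds:*

*(a) $K\in C^{2q+1}(\mathbb R^d)$, with $d\ge1$ and $\mathcal T$ arbitrary;*

*(b) $d\ge2$, $\mathcal T$ is a ball and $K$ is isotropic; if $d=2$, also $K\in C^{2q+1}(\mathbb R^2\setminus\{0\})$.*

*Then the following statements are true.*

1. *If the span of the components of $f$ contains $1$ and a non-constant linear function, there is no BLUE measure.*
2. *Let $f\in C^\infty(\mathbb R^d)$, and let this span be closed under partial differentiation. Then every segment $(z,z']\subset\mathbb R^d\setminus\mathcal T$ with $z\in\mathcal T$ contains uncountably many points with no BLUP measure.*
3. *Let $f$ be as in part 2, and assume in addition that*
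$$K\text{ is real analytic off the origin},\qquad S(\xi)\ge a(1+|\xi|)^{-N} \tag{3.3}$$
*for some $a,N>0$. Then for almost every $t_0\notin\mathcal T$ there is no BLUP measure.*

Parts 2 and 3 cover the constant trend and the full polynomial trend of any degree. They also cover $m=0$, that is, equation (1.2) itself.

### 3.3 Matérn kernels

The Matérn kernel of smoothness $\nu>0$ has
$$S(\xi)\propto(\lambda^2+|\xi|^2)^{-\sigma},\qquad\sigma=\nu+d/2,\quad\lambda>0 .$$
It satisfies (3.3), and derivatives of order $q$ exist if and only if $q<\nu$.

Call $z\in\partial\mathcal T$ a *smooth point* if $\mathcal T$ coincides near $z$ with $\{\rho\le0\}$, where $\rho\in C^\infty$ and $\nabla\rho(z)\ne0$. Intervals, boxes, polytopes and smooth domains all have such points.

**Theorem 3.3.** *Let $K$ be a Matérn kernel and $0\le q<\nu$.*

1. *If $d=1$, $\mathcal T=[A,B]$ and $\nu\le q+1/2$, then all statements of Theorem 3.1 hold.*
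2. *Let $d\ge2$ or $\nu>q+1/2$. Let $z$ be a smooth point and $U$ the component of $\mathbb R^d\setminus\mathcal T$ adjacent to $z$. For every $f\in C^\infty(\mathbb R^d)$ there is an open set $U_0\subset U$, with $z$ in its closure, at no point of which a BLUP measure exists. If $f$ is real analytic, $U_0$ can be taken of full Lebesgue measure in $U$.*

**Example 3.1.** Let $f=1$ and $\mathcal T=[0,1]^2$. Dette et al. (2019b) compute BLUP measures for the product Matérn kernels with $\nu=1/2$ and $\nu=3/2$. For the isotropic versions of these kernels there is no BLUP measure at almost every exterior point, even when all existing derivatives are used.

On an interval, with all existing derivatives in use, the BLUP measure exists everywhere for
$$\nu\in(0,\tfrac12]\cup(1,\tfrac32]\cup(2,\tfrac52]\cup\dots,$$
and almost nowhere outside $\mathcal T$ for all other $\nu$.

**Remark 3.1.** We do not exclude exceptional null sets of points at which a BLUP measure exists. For isotropic kernels that are neither Matérn nor of class $C^{2q+1}$, non-existence is proved only on balls.

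## 4 Proofs

### 4.1 Proof of Proposition 2.1

Take $[A,B]=[0,L]$ and put $\kappa=L^{-1}\int_0^L(k_0(x)-k_0(L))\,dx>0$. Fix $n\ge2$ and set
$$h=L/n,\qquad a_l=k_0(lh),\qquad \pi_l=a_{l+1}-2a_l+a_{l-1}\qquad(l\in\mathbb Z).$$
Then $\pi_l=\pi_{-l}\ge0$ for $l\ne0$, $\pi_0<0$ and $\sum_l\pi_l=0$. Hence $(\mathcal LF)_i=\sum_l\pi_lF_{i+l}$ generates a symmetric continuous-time random walk on $\mathbb Z$.

For a finite set $J$, let $\Gamma^J_{ij}$ be the expected time that the walk started at $i$ spends at $j$ before leaving $J$. This matrix is symmetric, non-negative and increasing in $J$. It vanishes outside $J\times J$, and on $J\times J$ it is the inverse of $(-\pi_{i-j})$.

**Lemma 4.1.** *The matrix $\Gamma=\Gamma^{\{1,\dots,n\}}$ satisfies*
$$\sup_j\sum_i\Gamma_{ij}\le\frac n\kappa,\qquad\sum_{i,j\in\mathbb Z}|\Gamma_{i+1,j+1}-\Gamma_{ij}|\le\frac{2n}\kappa .$$

**Proof.** Let $(X_u)_{u\ge0}$ be the walk started at $0$, and let $\tau$ be its exit time from $\{|i|<n\}$. We first bound $\mathbb E\tau$; the estimate is of the type given by Pruitt (1981).

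Put $\phi_i=(4n^2-i^2)_+$. For $|i|<n$ and $l\ge1$,
$$\phi_{i+l}+\phi_{i-l}-2\phi_i\le-2\min(l,n)^2 .$$
Indeed, equality holds for $l\le n$, and $\phi_{i\pm l}\le\phi_{i\pm n}$ for $l>n$. Summation by parts gives
$$\sum_{l\ge1}\pi_l\min(l,n)^2=\sum_{l=0}^{n-1}(2l+1)(a_l-a_{l+1})=\sum_{|l|<n}(a_l-a_n)\ge2n\kappa .$$
The last step holds because the trapezoidal rule overestimates the integral of a convex function. Thus $\mathcal L\phi\le-4n\kappa$ on $\{|i|<n\}$, and Dynkin's formula yields
$$\mathbb E\tau\le\phi_0/(4n\kappa)=n/\kappa .$$
A walk that has moved by at least $n$ has left $\{1,\dots,n\}$. This proves the first inequality.

By translation invariance, $\Gamma_{i+1,j+1}=\Gamma_{ij}^{\{0,\dots,n-1\}}$. Both this matrix and $\Gamma$ dominate $\Gamma^{\{1,\dots,n-1\}}$ entrywise. The second sum in the lemma is therefore at most $2(W_n-W_{n-1})$, where $W_l=\sum_{i,j}\Gamma_{ij}^{\{1,\dots,l\}}$ for the same walk.

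Let $r_u=\max_{v\le u}X_v-\min_{v\le u}X_v$. Exactly $(l-r_u)_+$ integers $i$ satisfy $i+X_v\in\{1,\dots,l\}$ for all $v\le u$. Hence $W_l=\int_0^\infty\mathbb E(l-r_u)_+\,du$. Since $r_u<n$ implies $\tau>u$,
$$W_n-W_{n-1}=\int_0^\infty\mathbb P(r_u<n)\,du\le\mathbb E\tau\le n/\kappa.\qquad\Box$$

We now prove the proposition. Put $b_j=g(jh)-g((j-1)h)$ for $1\le j\le n$. Extend this sequence by $b_1$ to the left and by $b_n$ to the right. Then
$$|b_j|\le h\|g'\|_\infty,\qquad\sum_j|b_{j+1}-b_j|\le h\operatorname{TV}(g').$$
Let $F=-\Gamma b$ and $\eta_i=F_{i+1}-F_i$. The numbers $\eta_i$ vanish outside $\{0,\dots,n\}$ and sum to zero. The sequence $u_i=\sum_ja_{i-j}\eta_j$ satisfies
$$u_i-u_{i-1}=(\mathcal LF)_i=b_i,\qquad1\le i\le n .$$
So for $\eta^{(n)}=\sum_i\eta_i\delta_{ih}$, the function $k_0*\eta^{(n)}-g$ is constant on $\{0,h,\dots,L\}$. Moreover,
$$-\eta_i=\sum_j(\Gamma_{i+1,j+1}-\Gamma_{ij})\,b_{j+1}+\sum_j\Gamma_{ij}(b_{j+1}-b_j).$$
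Lemma 4.1 now gives
$$\sum_i|\eta_i|\le\frac L\kappa\big(2\|g'\|_\infty+\operatorname{TV}(g')\big),$$
which is the bound in (2.1).

A subsequence of $\eta^{(n)}$ converges weak* to a measure $\eta$ of mass zero that obeys the same bound. The functions $k_0*\eta^{(n)}$ are equicontinuous, so along this subsequence they converge uniformly on $[0,L]$. Hence $k_0*\eta-g$ is constant there. $\Box$

### 4.2 Proof of Proposition 2.2

A bounded convex function on $(0,\infty)$ is non-increasing. So in case (a) we take $k_0=k$.

In case (b), suppose first that $k''$ is integrable near $0$. Then $k'(0+)=-a$ is finite, and $a\ge0$ because $k\le k(0)$. Take $k_0(t)=ae^{-|t|}$.

Otherwise $k'(0+)=-\infty$. Choose $\delta>0$ so small that
$$a:=-k'(\delta)-\int_0^\delta(k'')_-\,dx>0,$$
and put $k_2(t)=\int_0^\delta(x-|t|)_+\,(k'')_+(x)\,dx$. For $0<t<\delta$,
$$(k-k_2)'(t)=k'(\delta)+\int_t^\delta(k'')_-\,dx .$$
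Thus $k_2$ is bounded and continuous, $(k-k_2)''$ is integrable near $0$, and $(k-k_2)'(0+)=-a$. Take $k_0(t)=k_2(t)+ae^{-|t|}$. $\Box$

### 4.3 Proof of Theorem 3.2

Fix a vector $G_0$ of finitely supported measures on $\mathcal T$ with $\langle G_0,f^\top\rangle=I_m$. The first lemma records the usual normal equations; compare Dette et al. (2019a, Theorems 2.1 and 2.2).

**Lemma 4.2.** *If $Q$ is a BLUP measure at $t$, then $K*Q=K_t+\beta^\top f$ on $\mathcal T$ for some $\beta\in\mathbb R^m$. If $G$ is a BLUE measure, then $K*G=Df$ on $\mathcal T$ with a non-singular matrix $D$.*

**Proof.** For $s\in\mathcal T$, the functional $R_s=\delta_s-f^\top(s)G_0$ annihilates $f$. Adding a multiple of it preserves unbiasedness, so optimality gives $(Q-\delta_t,R_s)_K=0$. This is the first claim.

In the same way, the components of $G$ are orthogonal to $\delta_s-f^\top(s)G$. This gives $K*G=Df$, where $D$ is their Gram matrix. They are linearly independent because $\langle G,f^\top\rangle=I_m$, so $D$ is non-singular by (3.1). $\Box$

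The next identity is of Rellich–Pohozaev type; see Ros-Oton and Serra (2014) for the fractional Laplacian. Here the boundary term vanishes.

**Lemma 4.3.** *Assume (a) or (b) of Theorem 3.2. Then $K\in C^{2q+1}(\mathbb R^d\setminus\{0\})$. If $Q\in\mathcal M_q$ and $K*Q=g$ on $\mathcal T$, where $g$ is $C^{q+1}$ near $\mathcal T$, then*
$$\langle Q,\partial_jg\rangle=0,\qquad j=1,\dots,d. \tag{4.1}$$

**Proof.** Suppose first that $\partial_j(K*Q)\in C^q(\mathbb R^d)$. This derivative equals $\partial_jg$ in the interior of $\mathcal T$, and hence on $\mathcal T$. The function
$$x\mapsto\langle Q,(K*Q)(\cdot+xe_j)\rangle=\int\cos(x\xi_j)\,|\hat Q(\xi)|^2S(\xi)\,d\xi$$
is even and has derivative $\langle Q,\partial_jg\rangle$ at $0$. So (4.1) holds, which settles case (a).

In case (b) we may take $\mathcal T$ to be the unit ball. Let $\chi$ be a smooth probability density on $SO(d)$ with $\chi(O)=\chi(O^{-1})$. Define
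$$M\varphi(t)=\int\chi(O)\varphi(Ot)\,dO,\qquad I(\xi,t)=\int\chi(O)e^{i\xi^\top Ot}\,dO .$$
For every $r>0$ and every multi-index $\alpha$,
$$|\partial_t^\alpha I(\xi,t)|\le\mathrm{const}\cdot(1+|\xi|)^{|\alpha|-(d-1)/2},\qquad|t|\ge r. \tag{4.2}$$
To see this, write the derivative as a sum of monomials of degree $|\alpha|$ in $\xi$, each multiplied by an integral $\int\tilde\chi(O)e^{i\xi^\top Ot}dO$ with smooth $\tilde\chi$. The image of $\tilde\chi\,dO$ under $O\mapsto Ot/|t|$ has a smooth density on the unit sphere, with bounds uniform in $t$. The Fourier transform of such a density decays with exponent $(d-1)/2$ (Stein, 1993, Chapter VIII, Theorem 1). Evaluating it at $|t|\xi$ gives (4.2).

By isotropy, $K(t)=\int I(\xi,t)S(\xi)\,d\xi$. For $d\ge3$, (4.2) therefore shows that $K$ is $C^{2q+1}$ off the origin. For $d=2$ this was assumed.

Let $M$ act on $\mathcal M_q$ by $\langle MQ,\varphi\rangle=\langle Q,M\varphi\rangle$. Isotropy gives $K*MQ=M(K*Q)$. Thus $u=K*M^2Q$ equals $M^2g$ on $\mathcal T$, and so it is $C^{q+1}$ in the open unit ball.

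We claim that $u$ is also $C^{q+1}$ on $\{|t|>1/2\}$. Write $Q=Q'+Q''$ by restricting the measures $Q_\alpha$ to $\{|s|\le1/2\}$ and to its complement. The function $M^2(K*Q')$ is $C^{q+1}$ for $|t|>1/2$, because $K$ is $C^{2q+1}$ off the origin. For the other part,
$$(K*M^2Q'')(t)=M(K*MQ'')(t)=\int I(\xi,t)\,\langle Q'',I(-\xi,\cdot)\rangle\,S(\xi)\,d\xi .$$
Apply (4.2) to both factors. For $|t|>1/2$, the $t$-derivatives of the integrand of order at most $q+1$ are bounded by a multiple of $(1+|\xi|)^{2q+2-d}S(\xi)$. This is integrable because $d\ge2$, and the claim follows.

Hence $u\in C^{q+1}(\mathbb R^d)$, and the first paragraph gives
$$0=\langle M^2Q,\partial_jM^2g\rangle=\langle Q,M^2\partial_jM^2g\rangle .$$
As the support of $\chi$ shrinks to the identity, $M^2\partial_jM^2g\to\partial_jg$ in $C^q$ near $\mathcal T$. This proves (4.1). $\Box$

*Proof of part 1.* Suppose that a BLUE measure exists. Let $l$ be the linear function in the span, and choose $j$ with $\partial_jl\ne0$. By Lemma 4.2 there are $\zeta_1,\zeta_l\in\mathcal M_q$ with $K*\zeta_1=1$ and $K*\zeta_l=l$ on $\mathcal T$. Apply (4.1) to $\zeta_l+\zeta_1$ and to $\zeta_l$, and subtract. This gives $\langle\zeta_1,1\rangle=0$. But $\langle\zeta_1,1\rangle=\|\zeta_1\|_K^2>0$ by (3.1), a contradiction.

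*Proof of part 2.* Let
$$V(t)=\inf\big\{\|\delta_t-Q\|_K^2:\ Q\in\mathcal M_q,\ \langle Q,f\rangle=f(t)\big\}.$$
This function vanishes on $\mathcal T$. If $Q$ is unbiased for $y(t)$, then
$$Q_h=Q+(f(t+h)-f(t))^\top G_0$$
is unbiased for $y(t+h)$. The triangle inequality for $\|\cdot\|_K$ then shows that $V$ is continuous.

Suppose that $Q$ is a BLUP measure at $t\notin\mathcal T$. Then $V(t)>0$ by (3.1). By Lemma 4.2, $K*Q=g:=K_t+\beta^\top f$ on $\mathcal T$. We have
$$V(t+h)\le K(0)-2\langle Q_h,K_{t+h}\rangle+\|Q_h\|_K^2,$$
with equality at $h=0$. The right-hand side is differentiable at $h=0$. Its $j$th partial derivative there is
$$2\langle Q,\partial_jK_t\rangle+2\,\partial_jf^\top(t)\,\langle G_0,K*Q-K_t\rangle=2\langle Q,\partial_jK_t\rangle+2\beta^\top\partial_jf(t).$$
The components of $\partial_jf$ lie in the span of those of $f$, so unbiasedness gives $\partial_jf(t)=\langle Q,\partial_jf\rangle$. The derivative thus equals $2\langle Q,\partial_jg\rangle$, which is zero by (4.1). At every exterior point with a BLUP measure we therefore have
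$$V(t)>0,\qquad V(t+h)\le V(t)+o(|h|). \tag{4.3}$$

A continuous function whose upper right Dini derivative is non-positive outside a countable set is non-increasing. So if (4.3) held at all but countably many points of $(z,z']$, we would have $V\le V(z)=0$ on this segment. This contradicts the first inequality in (4.3), and part 2 is proved.

For part 3, and for Theorem 3.3, we need some standard Hilbert space facts. Let $\mathcal H\subset C^q(\mathbb R^d)$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^d$. Let $\Pi$ be the orthogonal projection onto the closed span $\mathcal H_{\mathcal T}$ of $\{K_s:s\in\mathcal T\}$. Then $\Pi u$ agrees with $u$ on $\mathcal T$ and depends only on $u|_{\mathcal T}$. Under (3.3) a Sobolev space embeds continuously in $\mathcal H$. Using a cut-off, we can therefore define $\Pi g$ for every $g$ that is $C^\infty$ near $\mathcal T$.

**Lemma 4.4.** *Assume (3.3) and $f\in C^\infty(\mathbb R^d)$. Put $C=(\Pi f,\Pi f^\top)_{\mathcal H}$ and $c=f-\Pi f$. Then $C$ is non-singular, $K*Q\in\mathcal H_{\mathcal T}$ for every $Q\in\mathcal M_q$, and*
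$$V(t)=K(0)-\|\Pi K_t\|_{\mathcal H}^2+c^\top(t)C^{-1}c(t). \tag{4.4}$$
*The vector in Lemma 4.2 is $\beta=C^{-1}c(t)$. The map $t\mapsto\Pi K_t\in\mathcal H$ is real analytic outside $\mathcal T$, and hence so is $\Pi f(t)=(\Pi K_t,\Pi f)_{\mathcal H}$.*

**Proof.** The matrix $C$ is the Gram matrix of linearly independent functions. For $u\in\mathcal H$ we have $(K*Q,u)_{\mathcal H}=\langle Q,u\rangle$, and this is zero if $u=0$ on $\mathcal T$. Thus $Q\mapsto K*Q$ is an isometry of $(\mathcal M_q,\|\cdot\|_K)$ onto a dense subspace of $\mathcal H_{\mathcal T}$.

Unbiasedness reads $(K*Q-\Pi K_t,\Pi f)_{\mathcal H}=c(t)$, and the MSE is
$$K(0)-\|\Pi K_t\|^2_{\mathcal H}+\|K*Q-\Pi K_t\|^2_{\mathcal H}.$$
A dense subspace meets a closed affine subspace of finite codimension in a dense subset of it. Minimizing the last term therefore gives (4.4). For a BLUP measure, $K*Q-\Pi K_t=\beta^\top\Pi f$, so $C\beta=c(t)$.

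Finally, fix $t_*\notin\mathcal T$ and a cut-off $\vartheta\in C_c^\infty$ that equals $1$ near $\mathcal T$ and $0$ near $t_*$. Since $K$ is analytic off the origin, $t\mapsto\vartheta K_t$ is analytic near $t_*$ with values in any Sobolev space. Now use $\Pi K_t=\Pi(\vartheta K_t)$. $\Box$

*Proof of part 3.* The vector $f$ solves a system $\partial_jf=N_jf$ with constant matrices $N_j$, so it is real analytic. By Lemma 4.4, $V$ is real analytic outside $\mathcal T$.

For $t\notin\mathcal T$, the space $\mathcal H$ contains a function that vanishes on $\mathcal T$ but not at $t$. Hence $K_t\notin\mathcal H_{\mathcal T}$, and $V(t)>0$ by (4.4). Since $V$ tends to $0$ at $\partial\mathcal T$, it is non-constant on each component of $\mathbb R^d\setminus\mathcal T$. Its critical points there form a null set. By (4.3), every exterior point with a BLUP measure is critical. $\Box$

### 4.4 Proof of Theorem 3.1

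*(i) implies (ii).* We first solve the equation for the kernel $k_0$, which is not constant. Moving a constant into $k_1$, we may assume that $k_0$ vanishes at infinity. By Pólya's criterion, $k_0$ has a spectral density. By (3.1), a measure $\eta\in\mathcal M_0$ with $k_0*\eta=0$ on $\mathcal T$ is therefore zero.

Let $\omega$ be a probability measure with a smooth density supported in $(A,B)$. Apply Proposition 2.1 to $g=k_0*\omega$, and call the resulting measure $\eta$. Then $\omega-\eta$ has mass one, and $k_0*(\omega-\eta)$ is constant on $\mathcal T$. This constant is non-zero by the preceding paragraph. Multiples of $\omega-\eta$ can thus be used to remove the additive constant in Proposition 2.1. Together with uniqueness, this gives a bounded linear operator
$$E:\mathcal X_0\to\mathcal M_0,\qquad k_0*Eg=g\ \text{ on }\mathcal T,$$
where $\mathcal M_0$ carries the total variation norm.

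By Taylor's formula, every $\zeta\in\mathcal M_q$ has a unique representation
$$\langle\zeta,\varphi\rangle=\int\varphi^{(q)}\,d\eta+\sum_{i<q}\gamma_i\varphi^{(i)}(A),\qquad(\eta,\gamma)\in\mathcal M_0\times\mathbb R^q .$$
Differentiation gives $(K*\zeta)^{(q)}=k_0*\eta+R(\eta,\gamma)$, where
$$R(\eta,\gamma)=k_1*\eta+\sum_{i<q}(-1)^i\gamma_iK^{(q+i)}(\cdot-A).$$

The operator $R:\mathcal M_0\times\mathbb R^q\to\mathcal X_0$ is compact. Its second term has finite rank, and it takes values in $\mathcal X_0$ because $k$ has locally bounded variation. For the first term, translations are continuous in $L^1$ and $k_1''$ is locally integrable. Hence $s\mapsto k_1(\cdot-s)$ is continuous from $[A,B]$ to $\mathcal X_0$. The unit ball of $\mathcal M_0$ is mapped into the closed absolutely convex hull of the range of this map, and that hull is compact.

Define an operator on $\mathcal M_0\times\mathbb R^q$ by
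$$\Phi(\eta,\gamma)=\Big(\eta+ER(\eta,\gamma),\ \big((K*\zeta)^{(i)}(A)\big)_{i<q}\Big).$$
It differs from the identity by a compact operator. Suppose that $g\in\mathcal X_q$ and
$$\Phi(\eta,\gamma)=\Big(Eg^{(q)},\ \big(g^{(i)}(A)\big)_{i<q}\Big). \tag{4.5}$$
Convolving the first component with $k_0$ gives $(K*\zeta)^{(q)}=g^{(q)}$ on $\mathcal T$. The second component then gives $K*\zeta=g$ on $\mathcal T$.

If $K*\zeta=0$ on $\mathcal T$, then $\zeta=0$ by (3.1). This proves uniqueness in (ii) and shows that $\Phi$ is injective. By the Fredholm alternative, $\Phi$ has a bounded inverse. So (4.5) is solvable for every $g\in\mathcal X_q$.

*(ii) implies (iii), (iv) and (3.2).* The derivative $k'$ has bounded variation on compact intervals not containing $0$. Hence $g=\partial_{t_0}^pK_{t_0}$ belongs to $\mathcal X_q$. For $p=0$ this gives part (2) of Assumption A.

The matrix $C$ is the Gram matrix of the linearly independent components of $\zeta_f$, so it is non-singular. The estimator defined by $G=C^{-1}\zeta_f$ is unbiased. It is uncorrelated with every functional in $\mathcal M_q$ that annihilates $f$, so it is the BLUE. This proves (iii).

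The error $\epsilon^{(p)}(t_0)-\langle\zeta_g,\epsilon\rangle$ is uncorrelated with all observations. The MSE of an unbiased $Q$ is therefore
$$(-1)^pK^{(2p)}(0)-\langle\zeta_g,g\rangle+\|Q-\zeta_g\|_K^2 .$$
Unbiasedness means $(Q-\zeta_g,\zeta_f)_K=c$. The unique minimizer is given by $Q-\zeta_g=c^\top C^{-1}\zeta_f$, which proves (iv) and (3.2).

*The remaining implications.* Clearly (iv) implies (v), and (iii) implies (vi). If (i) fails, then $K\in C^{2q+1}(\mathbb R)$. Theorem 3.2, case (a), then shows that (v) and (vi) both fail. $\Box$

### 4.5 Proof of Corollary 2.1

Suppose that all slopes are non-zero. By Section 4.4, each $K_j$ has a bounded solution operator from $\mathcal X_0$ to $\mathcal M_0$. If $g$ is a product of univariate functions in $\mathcal X_0$, the product of the univariate solutions solves $K*\zeta=g$ on $\mathcal T$. Equation (1.2) is solved in the same way, with a Dirac measure in each coordinate for which $t_{0,j}\in[A_j,B_j]$.

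Each component of $f$ agrees on $\mathcal T$ with a smooth periodic function. Expand it in products of sines and cosines. The coefficients decay faster than any power, while the $\mathcal X_0$-norms of the factors grow polynomially. The corresponding series of product measures therefore converges in total variation. This gives $\zeta_f$ with $K*\zeta_f=f$ on $\mathcal T$, and hence the BLUE measure, as in Section 4.4.

Conversely, if $K_j'(0+)=0$, then $\partial_jK$ is continuous. The first paragraph of the proof of Lemma 4.3 gives (4.1) for this $j$. As in part 1 of Theorem 3.2, there is no BLUE measure for $f(t)=(1,t_j)^\top$. $\Box$

### 4.6 Proof of Theorem 3.3

*Part 1.* Here $\nu$ is not an integer. The series for the modified Bessel function gives
$$k(t)=E_1(t^2)-|t|^\alpha E_2(t^2),\qquad\alpha=2(\nu-q)\in(0,1],$$
with entire functions $E_1,E_2$ and $E_2(0)\ne0$. Since $k\le k(0)$, we have $E_2(0)>0$. Thus $k'(0+)<0$, and $k''$ is bounded below on $(0,1)$. Proposition 2.2(b) and Theorem 3.1 apply.

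*Part 2.* Since $q<\nu$, the hypothesis means exactly that
$$\sigma-1>q. \tag{4.6}$$
Let $P=(\lambda^2-\Delta)^\sigma$, and normalize $K$ so that convolution with $K$ inverts $P$. We use the following transmission theorem (Hörmander, 1985, Theorem 18.2.18; Grubb, 2015, Proposition 1).

*Let $\Omega$ be a smooth domain with interior normal $\mathbf n$, and let $\mu>-1$. Let $P$ be a classical pseudodifferential operator of order $2\sigma$ whose homogeneous symbol terms $p_j$, of degree $2\sigma-j$, satisfy*
$$\partial_x^\gamma\partial_\xi^\alpha p_j(x,-\mathbf n)=e^{\pi i(2\sigma-2\mu-j-|\alpha|)}\,\partial_x^\gamma\partial_\xi^\alpha p_j(x,\mathbf n),\qquad x\in\partial\Omega,$$
*for all $j,\alpha,\gamma$. Let $v$ be compactly supported and zero outside $\Omega$. Suppose that in $\Omega$ it is the $\mu$th power of a smooth defining function times an element of $C^\infty(\overline\Omega)$. Then $(Pv)|_\Omega\in C^\infty(\overline\Omega)$.*

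For our operator, $p_j=0$ for odd $j$, and $p_j$ is even in $\xi$ for even $j$. So the condition holds with $\mu=\sigma-1$. Functions with this boundary exponent are familiar from the theory of elliptic boundary problems (Eskin, 1981; Grubb, 2015). We use one of them as a test function.

*Step 1: the test function.* Put $e=-\nabla\rho(z)$. Choose a ball $\mathcal B$ centred at $z$ so small that, near its closure, $\mathcal T=\{\rho\le0\}$ and $e^\top\nabla\rho<0$. Take $\phi,\vartheta\in C_c^\infty(\mathcal B)$ with $\phi=1$ near $z$ and $\vartheta=1$ near $\operatorname{supp}\phi$. Set
$$v=\phi\,\rho_+^{\sigma-1}.$$
This function vanishes on $\mathcal T$, and it belongs to $C^q(\mathbb R^d)$ by (4.6).

It does not belong to the Sobolev space $H^\sigma=\mathcal H$ in any neighbourhood of $z$. Indeed, take $\rho$ as the last coordinate $x_d$ and multiply by a small product cut-off. The result is $\phi_1(x')\phi_2(x_d)(x_d)_+^{\sigma-1}$. The modulus of its Fourier transform is asymptotic to a positive multiple of $|\hat\phi_1(\xi')|\,|\xi_d|^{-\sigma}$ as $|\xi_d|\to\infty$.

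By the transmission theorem, $Pv$ agrees on $\mathcal B\setminus\mathcal T$ with some $\psi_0\in C^\infty(\mathcal B)$. The distribution
$$\Lambda=\vartheta\,(Pv-\psi_0)$$
therefore has compact support in $\mathcal T\cap\mathcal B$. The remainder $\psi=Pv-\Lambda=(1-\vartheta)Pv+\vartheta\psi_0$ is a Schwartz function, because the convolution kernel of $P$ is smooth and rapidly decreasing off the origin. With the Schwartz function $w=K*\psi$, we obtain
$$K*\Lambda=v-w. \tag{4.7}$$

*Step 2: a necessary condition.* For $g$ of class $C^\infty$ near $\mathcal T$, put
$$\ell(g)=\langle\Lambda,g\rangle+(\Pi g,w)_{\mathcal H}.$$
We claim that $\ell(g)=0$ whenever $K*Q=g$ on $\mathcal T$ for some $Q\in\mathcal M_q$.

For large $n$, translation by $e/n$ moves $\operatorname{supp}\Lambda$ into the interior of $\mathcal T$. Convolving the translate with a sufficiently narrow mollifier gives smooth functions $\Lambda_n$, supported in $\mathcal T$, that converge to $\Lambda$ as distributions. By (4.7), $K*\Lambda_n\to v-w$ in $C^q$. By Fubini's theorem,
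$$\langle Q,K*\Lambda_n\rangle=\int\Lambda_n\,(K*Q)\,dt=\int\Lambda_n\,g\,dt .$$
In the limit, $\langle Q,v-w\rangle=\langle\Lambda,g\rangle$. Here $\langle Q,v\rangle=0$ because $v$ vanishes on $\mathcal T$. Also $K*Q=\Pi g$ by Lemma 4.4, so $\langle Q,w\rangle=(\Pi g,w)_{\mathcal H}$. This proves the claim.

*Step 3: conclusion.* Suppose that a BLUP measure exists at $t\notin\mathcal T$. By Lemmas 4.2 and 4.4, the claim applies to $g=K_t+c^\top(t)C^{-1}f$. By (4.7),
$$\ell(K_t)=v(t)-w(t)+\Pi w(t).$$
Hence $t$ is a zero of the function
$$\Psi=v-(w-\Pi w)+\ell(f)^\top C^{-1}(f-\Pi f).$$
This function is continuous and vanishes on $\mathcal T$. The difference $\Psi-v$ is locally in $H^\sigma$, while $v$ is not in $H^\sigma$ near $z$. So $\Psi$ does not vanish identically in any neighbourhood of $z$. The open set $U_0=\{t\in U:\Psi(t)\ne0\}$ therefore has $z$ in its closure, and no point of $U_0$ has a BLUP measure.

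If $f$ is real analytic, then $\Psi(t)=\ell(K_t)+\ell(f)^\top C^{-1}c(t)$ is real analytic on the connected set $U$, by Lemma 4.4 and its proof. It is not identically zero there, so its zero set $U\setminus U_0$ has Lebesgue measure zero. $\Box$
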